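# Limit Distributions of Estimated Fractile Graphs: Necessary and Sufficient Conditions for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fractile graph is the regression $m(t)=E(Y\mid F(X)=t)$ of a response on the population rank of a covariate. Sen (2005) proved that its weighted estimates are asymptotically normal when $m$ has a bounded derivative, the errors are independent of the covariate, and the bandwidth satisfies $nh^3\to0$. We obtain a distributional approximation without these three assumptions. Let $F$ be continuous, $EY^2<\infty$, $h\to0$ and $nh\to\infty$, and let the kernel be Lipschitz with compact support. At almost every fractile with positive conditional variance, the estimate behaves like the smoothed curve read at a normally displaced fractile, plus an independent normal error. For symmetric probability kernels with a Lipschitz derivative, this gives asymptotic normality whenever $\liminf nh^3>0$. For any other bandwidth sequence and any prescribed fractile, normality fails for some continuous $m$. We also find exact bandwidth conditions over Hölder classes and identify non-normal limits. Finally, under a continuity condition on the errors, all local, individually negligible weights give the usual normal limit after centring if and only if $m$ has a square integrable weak derivative near the fractile.

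*AMS subject classification.* Primary 62G08; secondary 62G20, 62G30.

*Keywords and phrases.* Fractile graphs, concomitants, weight functions, asymptotic normality, non-normal limits.

## 1 Introduction: The Sampling Error of a Fractile Graph

Mahalanobis (1960) proposed comparing households by their positions in the expenditure distribution, since sums of money recorded in different years need not be comparable. If $X$ is the covariate, $F$ its distribution function and $Y$ the response, the object of interest is the *fractile graph*
$$m(t)=E(Y\mid F(X)=t),\qquad 0<t<1.$$
It is estimated by a weighted average $\widehat m_n(t)$ of the responses whose normalized covariate ranks lie within about $h_n$ of $t$.

Let $s_n^2$ be the sum of the squared weights and $\sigma^2$ the error variance. Sen (2005, Theorem 3.3) showed that
$$\frac{\widehat m_n(t)-m(t)}{\sigma s_n}\xrightarrow{d}N(0,1).\tag{1}$$
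Besides conditions on the weights, he assumed that $m$ has a bounded derivative, that the errors are independent of $X$, and that $nh_n^3\to0$.

These assumptions suppress one of the two sources of sampling error. The responses scatter about the curve, and the selected observations also sit at the wrong place on it, by an amount of order $n^{-1/2}$. We show that, for weights that vary regularly and under mild local conditions, the second effect reduces to a single translation of the whole window. This leads to necessary and sufficient conditions for asymptotic normality. All our results concern one interior fractile at a time, nonrandom bandwidths and compactly supported weights.

Section 2 describes the estimates. Section 3 reviews earlier work and gives the results for general weights. Section 4 treats kernel estimates and Mahalanobis' group means. Section 5 contains the proofs.

## 2 Weighted Estimates of Fractile Regression

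Throughout, $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$, $F$ is continuous and $EY^2<\infty$. Put $U=F(X)$, $\epsilon=Y-m(U)$,
$$v(u)=E(\epsilon^2\mid U=u),\qquad v_\beta(u)=E(\epsilon^2\mathbf 1_{\{|\epsilon|>\beta\}}\mid U=u).$$
Extend $m$ outside $(0,1)$ in any bounded measurable way. Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values of $U_i=F(X_i)$, with concomitants $Y_{[i]}$ and $\epsilon_{[i]}$. Write $N=n+1$ and $t_i=i/N$.

Fix $t\in(0,1)$. The estimates are
$$\widehat m_n(t)=\sum_{i=1}^n w_iY_{[i]},\qquad s_n^2=\sum_{i=1}^n w_i^2>0,$$
where the weights $w_i=w_{n,i}(t)$ are nonrandom. The bandwidth $h=h_n$ always satisfies $h\to0$ and $nh\to\infty$. There are two principal examples.

1. *Kernel type weights.* Let $K$ be a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$. We require $w_i=0$ for $|t_i-t|>2h$, and
$$\max_i\Big|w_i-\frac1{Nh}K\Big(\frac{t_i-t}{h}\Big)\Big|=O\big((nh)^{-2}\big).\tag{2}$$
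Riemann sums of compactly supported Lipschitz functions with mesh $1/(Nh)$ have error $O(1/(nh))$. Hence (2) covers the Nadaraya–Watson, Priestley–Chao and local linear weights. It also covers the Gasser–Müller weights with cut points midway between the $t_i$. Here $s_n^2\sim(nh)^{-1}\int K^2$. For a function $f$ we write $f_h(x)=\int K(y)f(x+hy)\,dy$.

2. *Group means.* Here $w_i=1/n'$ on a block of $n'$ consecutive ranks containing $\lceil Nt\rceil$, and $w_i=0$ elsewhere. We take $h=n'/N$. The number of fractile groups is $g_n=n/n'$.

For general weights, the smoothed curve and the displaced fractile are
$$M_n(x)=N\sum_i w_i\int_{t_{i-1}}^{t_i}m(u+x-t)\,du,\qquad \xi_n=t+U_{(r)}-t_r,\quad r=\lceil Nt\rceil .$$
Put $\delta=\delta_n=\{t(1-t)/n\}^{1/2}$ and $H=H_n=\max(h,n^{-1/2})$. Let $Z_1,Z_2$ be independent standard normal variables, and let $\Delta(S,T)=\sup_y|P(S\le y)-P(T\le y)|$. We call $\widehat m_n(t)$ *asymptotically normal* if $(\widehat m_n(t)-b_n)/c_n\xrightarrow{d}N(0,1)$ for some constants $b_n$ and $c_n>0$.

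## 3 Asymptotic Distribution under General Weight Functions

Limit theorems for group means go back to Sethuraman (1961). Yang (1981) and Gribkova and Zitikis (2019) treat linear combinations of concomitants with a fixed weight function; the latter's central limit theorem takes $m$ to be of locally bounded variation. The closest work to ours is Sen (2005), whose estimates were developed further by Sen and Chaudhuri (2012). (Corollary 3.4 of Sen (2005) prints $nh^3\to\infty$, but its proof uses $nh^3\to0$.)

A related literature fixes a covariate value $x_0$. Stute (1984) proved asymptotic normality of $\widehat m_n(F_n(x_0))$, with $F_n$ the empirical distribution function, for almost every $x_0$. He used a twice continuously differentiable kernel and $nh^3\to\infty$. Bugni, Canay and Kim (2026) approximate in total variation the responses of the neighbours of $x_0$, under smoothness conditions. In these problems the window is attached to $x_0$, so the displacement studied here does not arise.

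For $f\ge0$, let $[f]_{\rho,1}$ be the average and $[f]_{\rho,\infty}$ the essential supremum of $f$ over $[t-\rho,t+\rho]$. We use the following conditions, where $p\in\{1,\infty\}$.

(C$_p$) $[(m-m(t))^2]_{\rho,p}\to0$ as $\rho\to0$.

(D$_p$) $\sigma^2=v(t)>0$, $[\,|v-\sigma^2|\,]_{\rho,p}\to0$ as $\rho\to0$, and $\lim_{\beta\to\infty}\limsup_{\rho\to0}[v_\beta]_{\rho,p}=0$.

(W1) For some $A>0$, $w_i=0$ whenever $|t_i-t|>Ah$; and $\max_i|w_i|/s_n\to0$.

(W2) $\sum_i|w_{i+1}-w_i|=O(s_n(nh)^{-1/2})$.

(W3) $\max_i|w_{i+1}-w_i|=O(s_n(nh)^{-3/2})$.

For **every** population, (C$_1$) and (D$_1$) hold at almost every $t$ with $v(t)>0$. To see this, apply Lebesgue's differentiation theorem to $m,m^2,v,v_1,v_2,\dots$, and note that $v_\beta\downarrow0$ almost everywhere. Continuity of $m$ at $t$ gives (C$_\infty$), and nondegenerate errors independent of $X$ give (D$_\infty$). Kernel type weights satisfy (W1)–(W3). Group means satisfy (W1) and (W2).

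**Theorem 3.1.** *Assume (W1) and one of the following sets of conditions:*

*(i) (W2), (C$_\infty$) and (D$_\infty$);*

*(ii) (W3), (C$_1$) and (D$_1$).*

*Then $\{\widehat m_n(t)-M_n(\xi_n)\}/(\sigma s_n)\xrightarrow{d}N(0,1)$, and*
$$\Delta\big(\widehat m_n(t),\;M_n(t+\delta_nZ_1)+\sigma s_nZ_2\big)\longrightarrow0.\tag{3}$$
*For kernel type weights, $M_n$ may be replaced by $m_h$, here and in the next corollary.*

**Corollary 3.2.** *Assume the conditions of Theorem 3.1, and let $b_n$ be constants. Along any subsequence, $\{\widehat m_n(t)-b_n\}/(\sigma s_n)$ converges in law if and only if $\{M_n(t+\delta_nZ_1)-b_n\}/(\sigma s_n)$ converges to some law $\mu$. The first limit is then $\mu*N(0,1)$. In particular, (1) holds if and only if*
$$M_n(t+\delta_nZ_1)-m(t)=o_P(s_n).$$

Sen's theorem places no restriction on the differences of the weights. The next result identifies the smoothness of $m$ that this generality requires. In (b) and (c) the bandwidth sequence is arbitrary too.

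**Theorem 3.3.** *Under (D$_\infty$), the following are equivalent.*

*(a) On a neighbourhood of $t$, $m$ agrees almost everywhere with an absolutely continuous function whose derivative is square integrable.*

*(b) For all weights satisfying (W1), there are constants $b_n$ with $\{\widehat m_n(t)-b_n\}/(\sigma s_n)\xrightarrow{d}N(0,1)$.*

*(c) For all nonnegative weights that sum to one and satisfy (W1), there are constants $b_n$ for which $\{\widehat m_n(t)-b_n\}/s_n$ is tight.*

*Under (a), one may take $b_n=\sum_iw_im(t_i)$, using the continuous version of $m$.*

This contains Sen's theorem. He assumes (W1), $\sum w_i-1=o(s_n)$ and a bounded $m'$. By the Cauchy–Schwarz inequality these give $b_n-m(t)=o(s_n)+O(s_n\sqrt{nh^3})$.

## 4 Normal and Non-normal Limits of Estimated Fractile Graphs

In Sections 4.1–4.3 the weights are of kernel type. We write $C^\alpha$ for the functions on $[0,1]$ that are Hölder with exponent $\alpha$, and $C^0$ for the continuous functions. The *Gaussian population with curve $m$* is $Y=m(U)+\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $U$.

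*4.1. Normality without smoothness of the curve.* As in the scale space approach of Chaudhuri and Marron (2000), the target here is the smoothed value $m_h(t)$. Define
$$\tau_n^2=\sigma^2s_n^2+\delta_n^2\,m_h'(t)^2,\qquad \widehat d_n=-\frac1{Nh^2}\sum_iK'\Big(\frac{t_i-t}h\Big)Y_{[i]},$$
$$\widehat\tau_n^{\,2}=\sum_iw_i^2\{Y_{[i]}-\widehat m_n(t)\}^2+\delta_n^2\,\widehat d_n^{\,2}.$$

**Theorem 4.1.** *Suppose that $K'$ is Lipschitz on $\mathbb R$ and $\liminf nh^3>0$. Under (C$_1$) and (D$_1$), and hence for every population at almost every $t$ with $v(t)>0$,*
$$\frac{\widehat m_n(t)-m_h(t)}{\tau_n}\xrightarrow{d}N(0,1),\qquad \frac{\widehat\tau_n}{\tau_n}\xrightarrow{P}1.$$

*4.2. Exact bandwidth conditions.* For $0<\alpha\le1$, let $\mathcal P_\alpha$ consist of the populations that satisfy (D$_1$) and $m(u)-m(t)=O(|u-t|^\alpha)$ as $u\to t$. For $\mathcal P_0$, replace the last requirement by continuity of $m$ at $t$. For an integer $k\ge0$, consider the following property.

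(P$_k$) There are polynomials $q_n$ of degree less than $k$, with $q_n=0$ if $k=0$, such that
$$\Delta\big(\widehat m_n(t)-m(t),\,q_n(Z_1)+\sigma s_nZ_2\big)\to0.$$

Thus (P$_0$) is (1), and (P$_1$) is (1) with a free centring constant. Set
$$a_{n,k}=\sqrt{nh}\;H^\alpha(\sqrt n\,H)^{-k}.$$

**Theorem 4.2.** *Let $0\le\alpha\le1$ and $k\ge0$. Suppose that the $k$th distributional derivative of $K$ is a finite signed measure. Then (P$_k$) holds for every population in $\mathcal P_\alpha$ if and only if*
$$a_{n,k}\to0\quad(\text{when }\alpha>0),\qquad a_{n,k}=O(1)\quad(\text{when }\alpha=0).\tag{4}$$
*If (4) fails, then (P$_k$) fails for a Gaussian population with $m\in C^\alpha$. For each population in $\mathcal P_\alpha$, (P$_2$) is equivalent to asymptotic normality.*

The kernel condition is automatic for $k\le1$. For $k=2$ it admits the triangular, Epanechnikov and biweight kernels. The first three cases are as follows.

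| Conclusion | $k$ | $a_{n,k}^2$ |
|---|---|---|
| (1) | 0 | $\max(nh^{1+2\alpha},\ n^{1-\alpha}h)$ |
| (1) with free centring | 1 | $\min(h^{2\alpha-1},\ n^{1-\alpha}h)$ |
| Asymptotic normality | 2 | $\min(n^{-1}h^{2\alpha-3},\ n^{1-\alpha}h)$ |

If $\alpha>1/2$, every bandwidth gives (P$_1$). If $\alpha=0$, normality throughout the class is equivalent to $\liminf nh^3>0$. So the bandwidth condition of Theorem 4.1 cannot be weakened at a given fractile.

*4.3. Non-normal limits.* A single curve can produce many different limits, and normality can fail at almost all fractiles at once.

**Theorem 4.3.** *Let $0\le\alpha<1/2$.*

*(a) For fixed $t$, there are a Gaussian population with $m\in C^\alpha$ and constants $b_n$ with the following property. Whenever $k\ge1$, $\limsup_na_{n,k}=\infty$ and $q$ is a polynomial of degree at most $k$, the law of $q(Z_1)+Z_2$ is a subsequential limit of $\{\widehat m_n(t)-b_n\}/s_n$. If $\limsup_na_{n,k}=\infty$ for all $k$, then so is $\mu*N(0,1)$, for every probability law $\mu$.*

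*(b) Let $h=n^{-\gamma}$ with $1/(3-2\alpha)<\gamma<1-\alpha$, and use kernel type weights at each $t$. There is a Gaussian population with $m\in C^\alpha$ for which $\widehat m_n(t)$ fails to be asymptotically normal at almost every $t$.*

For example, take $K$ infinitely differentiable, $\alpha<1/2$ and $h=n^{-\gamma}$. The numbers $\gamma_k=(k-1)/(2k-1-2\alpha)$, $k\ge1$, increase from $0$ to $1/2$. As the population ranges over $\mathcal P_\alpha$ and the centring varies, the subsequential limits of $\{\widehat m_n(t)-b_n\}/(\sigma s_n)$ are exactly the following. This combines Corollary 3.2, Theorems 4.2 and 4.3, and Lemma 5.5 below.

| Bandwidth exponent | Limit laws |
|---|---|
| $\gamma_k<\gamma<\gamma_{k+1}$ | $q(Z_1)+Z_2$, with $\deg q\le k$ |
| $1/2\le\gamma<1-\alpha$ | $\mu*N(0,1)$, with $\mu$ arbitrary |
| $1-\alpha<\gamma<1$ | $N(c,1)$, with $c\in\mathbb R$ |

The mechanism is akin to the one behind non-normal limits of sample quantiles (Smirnov, 1952). Part (a) is an analogue of the universal laws of Doeblin (1940).

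*4.4. Mahalanobis' group means.* Unsmoothed weights have a different threshold.

**Theorem 4.4.** *Let $0\le\alpha<1$, $g_n\to\infty$ and $n/g_n\to\infty$. The group mean at $t$ is asymptotically normal for every population with (D$_\infty$) and $m\in C^\alpha$ if and only if*
$$\min\big(g_nn^{-\alpha},\ n^{1-\alpha}/g_n\big)\to0.\tag{5}$$

Condition (5) never holds when $\alpha=0$. Thus a smooth kernel can secure normality for all continuous curves, whereas group means with a growing number of growing groups cannot.

## 5 Proofs

Inequalities are asserted for large $n$, and constants may depend on $t$. Under (W1), put
$$I=\{i:|t_i-t|\le(A+1)h\},\qquad x_i=U_{(r)}+(i-r)/N,\qquad \pi_i=w_i^2/s_n^2.$$
The set $I$ has $O(nh)$ elements. It contains $r$, and it contains $i-1,i,i+1$ whenever $w_i\ne0$. We begin with some standard facts about order statistics (see Reiss, 1989).

**Lemma 5.1.** *(a) $\max_{i\in I}|U_{(i)}-t_i|=O_P(n^{-1/2})$ and $\max_{i\in I}|U_{(i)}-x_i|=O_P(\sqrt{h/n})$.*

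*(b) The density of $U_{(i)}$, $i\in I$, is at most $C\sqrt n$. The sum of these densities is at most $Cnh/H$.*

*(c) The law of $(\xi_n-t)/\delta_n$ tends to $N(0,1)$ in total variation.*

PROOF. Represent $U_{(i)}$ as $S_i/S_N$, where the $S_i$ are partial sums of independent standard exponential variables and $S_0=0$. Then
$$U_{(i)}-U_{(l)}-\frac{i-l}N=\frac{S_i-S_l-(i-l)}{S_N}+(i-l)\Big(\frac1{S_N}-\frac1N\Big).$$
For given $l$ and $j\le n$, Kolmogorov's inequality bounds the maximum over $|i-l|\le j$ by $O_P(\sqrt j/n+jn^{-3/2})=O_P(\sqrt j/n)$. Taking $l=0$, $j=n$, and then $l=r$, $j=O(nh)$, gives (a).

The density of $U_{(i)}$ is $n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}$. For $i\in I$ it is at most $C\sqrt n$ by Stirling's formula. All $n$ densities sum to $n$, so the sum over $I$ is at most $\min(n,Cn^{3/2}h)$. This gives (b). Stirling's formula also gives pointwise convergence of the density in (c), and Scheffé's lemma applies. □

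For $L\ge1$, let $\Omega=\Omega_n(L)$ be the event that the two maxima in (a) are at most $Ln^{-1/2}$ and $L\sqrt{h/n}$ respectively. Then $\lim_{L\to\infty}\limsup_nP(\Omega^c)=0$. To prove convergence in probability, it therefore suffices to work on $\Omega$ for each fixed $L$. On $\Omega$, all $U_{(i)}$ and $x_i$ with $i\in I$ belong to
$$J=[t-\rho_n,t+\rho_n],\qquad \rho_n=(A+1+L)H\to0.$$

For $f\ge0$ we shall use
$$E\sum_i\pi_i(f\mathbf 1_J)(U_{(i)})\le C_L[f]_{\rho_n,p}.\tag{6}$$
For $p=\infty$ this is immediate. For $p=1$ it holds under (W3). Indeed, (W1) and (W3) give $\max\pi_i=O(1/(nh))$, and Lemma 5.1(b) applies.

The same lemma gives $P(|\xi_n-u|\le(A+2)h)\le C\min(1,\sqrt n\,h)=Ch/H$ for all $u$. By Fubini's theorem,
$$E\int_{|u-\xi_n|\le(A+2)h}(f\mathbf 1_J)(u)\,du\le C_L\,h\,[f]_{\rho_n,1}.\tag{7}$$

The errors are handled by conditioning on $\mathcal U=\sigma(U_1,\dots,U_n)$, as in Bhattacharya (1974) and Yang (1981).

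**Lemma 5.2.** *Assume (W1). Assume also either (D$_\infty$), or both (W3) and (D$_1$). Then*
$$\sup_y\Big|P\Big(\sum_iw_i\epsilon_{[i]}\le\sigma s_ny\;\Big|\;\mathcal U\Big)-\Phi(y)\Big|\xrightarrow{P}0,\qquad \sum_i\pi_i\epsilon_{[i]}^2\xrightarrow{P}\sigma^2.$$

PROOF. Given $\mathcal U$, the $\epsilon_{[i]}$ are independent and centred, with variances $v(U_{(i)})$. Apply (6) and Markov's inequality to $|v-\sigma^2|$ and to $v_\beta$. Letting $n$, then $\beta$, then $L$ tend to infinity, we obtain, for each $\theta>0$,
$$\sum_i\pi_iv(U_{(i)})\xrightarrow{P}\sigma^2,\qquad \lim_{\beta\to\infty}\limsup_nP\Big(\sum_i\pi_iv_\beta(U_{(i)})>\theta\Big)=0.\tag{8}$$
Since $\max\pi_i\to0$, the conditional Lindeberg sum of the variables $w_i\epsilon_{[i]}/s_n$ at any fixed level is eventually at most $\sum\pi_iv_\beta(U_{(i)})$, for each $\beta$. It therefore tends to zero in probability. Every subsequence has a further subsequence on which the conditional variance and the Lindeberg sums at all rational levels converge almost surely. The Lindeberg–Feller and Pólya theorems give the first assertion.

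The sum $\sum\pi_i\epsilon_{[i]}^2\mathbf 1_{\{|\epsilon_{[i]}|\le\beta\}}$ has conditional mean $\sum\pi_i(v-v_\beta)(U_{(i)})$ and conditional variance at most $\beta^4\max\pi_i$. The omitted part is nonnegative, with conditional mean $\sum\pi_iv_\beta(U_{(i)})$. So (8) gives the second assertion. □

PROOF OF THEOREM 3.1. Let $p=\infty$ in case (i) and $p=1$ in case (ii). The main step is to show that
$$D_n:=\sum_iw_im(U_{(i)})-M_n(\xi_n)=o_P(s_n).\tag{9}$$
Fix $L$ and put $f=(m-m(t))\mathbf 1_J$. Constants cancel in $D_n$, so on $\Omega$
$$D_n=\sum_iw_i\Big\{f(U_{(i)})-N\int_{x_{i-1}}^{x_i}f\Big\}.$$
Let $\lambda_i(u)=(N-i)/(1-u)$ and $\Lambda_i(f)=\int_{U_{(i-1)}}^{U_{(i)}}f\lambda_i$. Summation by parts gives $D_n=R_1+R_2+R_3$ on $\Omega$, where
$$R_1=\sum_iw_i\{f(U_{(i)})-\Lambda_i(f)\},\qquad R_2=\sum_iw_i\int_{U_{(i-1)}}^{U_{(i)}}f\,(\lambda_i-N),$$
$$R_3=N\sum_{i\in I}(w_i-w_{i+1})\int_{x_i}^{U_{(i)}}f.$$

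*The term $R_1$.* We use the usual counting process martingale. Given the preceding order statistics, $U_{(i)}$ has hazard rate $\lambda_i$ on $(U_{(i-1)},1)$. Its conditional density is thus $\lambda_i$ times its conditional survival function. By Fubini's theorem, $\Lambda_i(f)$ and $f(U_{(i)})$ have the same conditional mean.

Applying this identity to $u\mapsto 2f(u)\int_{U_{(i-1)}}^uf\lambda_i$ gives $E\Lambda_i(f)^2=2E\{f(U_{(i)})\Lambda_i(f)\}$. These expectations are finite, because $f$ is square integrable and vanishes near $1$. Hence $R_1$ is a sum of martingale differences, and by (6) and (C$_p$),
$$ER_1^2=\sum_iw_i^2Ef(U_{(i)})^2=o(s_n^2).\tag{10}$$

*The term $R_2$.* On $\Omega$, if $w_i\ne0$ and $U_{(i-1)}\le u\le U_{(i)}$, then
$$|1-N/\lambda_i(u)|=|u-t_i|/(1-t_i)\le C_Ln^{-1/2}.$$
Since $E\Lambda_i(|f|)=E|f(U_{(i)})|$, the Cauchy–Schwarz inequality and (10) give
$$E|R_2|\mathbf 1_\Omega\le C_Ln^{-1/2}\sum_i|w_i|\,E|f(U_{(i)})|\le C_Ln^{-1/2}|I|^{1/2}\,o(s_n)=o(s_n).$$

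*The term $R_3$.* Put $d=L\sqrt{h/n}$. Then $d=o(h)$ and $Nd\asymp\sqrt{nh}\to\infty$. In case (i), on $\Omega$,
$$|R_3|\le Nd\,\|f\|_\infty\sum_i|w_{i+1}-w_i|=o(s_n).$$
In case (ii), note that no point lies in more than $2Nd+1$ of the intervals $[x_i-d,x_i+d]$, $i\in I$. All these intervals lie within $(A+2)h$ of $\xi_n$. Hence, on $\Omega$,
$$|R_3|\le N(2Nd+1)\max_i|w_{i+1}-w_i|\int_{|u-\xi_n|\le(A+2)h}|f|\le\frac{C_Ls_n}h\int_{|u-\xi_n|\le(A+2)h}|f|.$$
This is $o_P(s_n)$ by (7) and (C$_1$). We have proved (9).

Now $\widehat m_n(t)=M_n(\xi_n)+D_n+\sum w_i\epsilon_{[i]}$, and the first two terms are $\mathcal U$-measurable. Lemma 5.2 and (9) give the first assertion of the theorem. They also give, uniformly in $y$,
$$P(\widehat m_n(t)\le y)=E\,\Phi\Big(\frac{y-M_n(\xi_n)}{\sigma s_n}\Big)+o(1).$$
By Lemma 5.1(c) we may replace $\xi_n$ by $t+\delta_nZ_1$ in this expectation. This proves (3).

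For kernel type weights take $A=2$. Write $M_n(x)=\int k_n(u-x)m(u)\,du$, where $k_n(y)=Nw_i$ for $t_{i-1}<t+y\le t_i$. By (2), $|k_n(y)-h^{-1}K(y/h)|\le C/(nh^2)$, and both functions vanish for $|y|>3h$. Applying (7) to $|m|$ gives
$$M_n(\xi_n)-m_h(\xi_n)=O_P(1/(nh))=o_P(s_n).$$
So (9) and its consequences hold with $m_h$ in place of $M_n$. This argument is valid for every nonzero Lipschitz $K$ vanishing outside $[-1,1]$, whether or not it is a symmetric density. □

PROOF OF COROLLARY 3.2. The distance $\Delta$ is unchanged by a common increasing affine transformation. Adding $Z_2$ multiplies a characteristic function by $e^{-\theta^2/2}$, which is continuous and never zero. The assertions follow from (3) and Lévy's continuity theorem. □

PROOF OF THEOREM 3.3. Assume (a) and put $d=Ln^{-1/2}$. On $\Omega$,
$$\sum_{i\in I}\{m(U_{(i)})-m(t_i)\}^2\le d\sum_{i\in I}\int_{t_i-d}^{t_i+d}(m')^2\le d(2Nd+1)\int_J(m')^2\to0.$$
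By the Cauchy–Schwarz inequality, $\sum w_i\{m(U_{(i)})-m(t_i)\}=o_P(s_n)$. Lemma 5.2 now gives (b) with the stated centring. Clearly (b) implies (c).

For the remaining implication we first derive the limit for a fixed smooth weight function (compare Yang, 1981). Let $\phi\in C_c^\infty(0,1)$, $T_n=n^{-1}\sum\phi(t_i)Y_{[i]}$ and $\Gamma_n(u)=N^{-1}\sum_l\mathbf 1_{\{U_l\le u\}}$. Since $\sup_u|\Gamma_n(u)-u|=O_P(n^{-1/2})$, Taylor's formula gives
$$T_n=\frac1n\sum_l\phi(U_l)Y_l+\frac1n\sum_l\phi'(U_l)Y_l\{\Gamma_n(U_l)-U_l\}+O_P(1/n).$$
Up to $O_P(1/n)$, the second term is a U-statistic with the centred, square integrable kernel $\phi'(U_l)Y_l(\mathbf 1_{\{U_k\le U_l\}}-U_l)$. Such a statistic differs from its projection by $o_P(n^{-1/2})$ (Hoeffding, 1948). Therefore
$$\sqrt n\Big(T_n-\int\phi m\Big)\xrightarrow{d}N(0,V_\phi),\qquad V_\phi=\operatorname{Var}\Big\{\phi(U)Y+\int_U^1\phi'm\Big\}.\tag{11}$$

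Suppose that (a) fails. For large $j$, let $B_j=(t-1/j,t+1/j)$. The functional $\phi\mapsto\int\phi'm$ on $C_c^\infty(B_j)$ is unbounded in the $L^2$ norm, since otherwise the Riesz theorem would give $m$ a weak derivative in $L^2(B_j)$. Choose $\phi$ with $|\int\phi'm|>2j\|\phi\|_2$. One of its positive and negative parts satisfies the same inequality with $j$ in place of $2j$. Mollifying and normalizing that part gives
$$0\le\phi_j\in C_c^\infty(B_j),\qquad\|\phi_j\|_2=1,\qquad\Big|\int\phi_j'm\Big|>j.$$
For $\phi=\phi_j$, the variable inside the variance in (11) equals $\int\phi_j'm$ when $U<t-1/j$. It equals zero when $U>t+1/j$. Thus $V_{\phi_j}\ge cj^2$ for some $c>0$ and all large $j$.

Consider the weights $w_i=\phi_j(t_i)/\sum_l\phi_j(t_l)$. For fixed $j$, $\widehat m_n(t)/s_n$ is $\sqrt n\,T_n$ times a nonrandom factor tending to one. By (11), there are increasing $n_j\ge j^2$ such that, for $n\ge n_j$,
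$$\max_iw_i/s_n\le1/j,\qquad\sup_bP\big(|\widehat m_n(t)/s_n-b|\le\sqrt j\big)\le C/\sqrt j,$$
with $C$ independent of $j$. Use these weights, and $h_n=1/j$, for $n_j\le n<n_{j+1}$. The resulting array satisfies (W1) and violates (c). □

PROOF OF THEOREM 4.1. Since $\int K'=0$,
$$m_h'(x)=-h^{-2}\int K'\Big(\frac{u-x}h\Big)\{m(u)-m(t)\}\,du.$$
By (C$_1$), on $[t-h,t+h]$ this function is $o(h^{-1})$ and has Lipschitz constant $o(h^{-2})$. The bandwidth condition gives $\delta/h\to0$ and $\delta^2/h^2=O(s_n)$. Hence
$$m_h(t+\delta Z_1)=m_h(t)+\delta m_h'(t)Z_1+o_P(s_n),$$
and (3) proves the first assertion. Also $\tau_n\to0$ and $m_h(t)\to m(t)$, so $\widehat m_n(t)\xrightarrow{P}m(t)$.

Write
$$Y_{[i]}-\widehat m_n(t)=\epsilon_{[i]}+\{m(U_{(i)})-m(t)\}+\{m(t)-\widehat m_n(t)\}.$$
Lemma 5.2, (6) and the triangle inequality in $\ell^2(\pi)$ give $\sum\pi_i\{Y_{[i]}-\widehat m_n(t)\}^2\xrightarrow{P}\sigma^2$.

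Next, $h\widehat d_n$ is a kernel estimate with kernel $-K'$, and its smoothed curve is $hm_h'$. By the last paragraph of the proof of Theorem 3.1, $h\widehat d_n=hm_h'(\xi_n)+O_P(s_n)$. Consequently
$$\delta\widehat d_n=\delta m_h'(t)+o_P(\delta^2/h^2)+O_P(s_n\delta/h)=\delta m_h'(t)+o_P(s_n).$$
Thus $\widehat\tau_n-\tau_n=o_P(s_n)$, while $\tau_n\ge\sigma s_n$. □

The counterexamples need three lemmas. The first adapts the classical gliding hump construction. Given $0\le\alpha<1$ and positive numbers $\ell_n\to0$, define for bounded Lipschitz $f$ on $\mathbb R$
$$\|f\|_{(n)}=\ell_n^{-\alpha}\big(\sup|f|+\ell_n\operatorname{Lip}f\big).$$

**Lemma 5.3.** *For each $j\ge1$, let functions $f_{j,n}$ be given for $n$ in an infinite set $\mathcal N_j$. Suppose that $\limsup_{n\in\mathcal N_j}\|f_{j,n}\|_{(n)}\le B$, where $B<\infty$ is independent of $j$, and $B=0$ if $\alpha=0$. Then there are increasing $n_j\in\mathcal N_j$ with the following properties. With $f_j=f_{j,n_j}$, the sum $m=\sum_jf_j$ belongs to $C^\alpha$, and $e_j=m-f_j$ satisfies*
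$$|e_j(x)-e_j(y)|\le\frac{1+\sqrt n\,|x-y|}{j\sqrt{nh_n}}\qquad(x,y\in\mathbb R,\ n_j\le n\le8n_j).\tag{12}$$

PROOF. For each $j$, $\sup|f_{j,n}|\to0$ along $\mathcal N_j$. Starting from $n_0=1$, we can therefore choose $n_j>n_{j-1}$ successively so that $\ell_{n_j}\le\ell_{n_{j-1}}/2$, $\|f_j\|_{(n_j)}\le B+1$, and
$$\sum_{l<j}\operatorname{Lip}f_l\le j^{-1}h_n^{-1/2}\quad(n\ge n_j),\qquad \sup|f_j|\le2^{-j}j^{-1}\min_{n\le8n_{j-1}}(nh_n)^{-1/2}.$$
The series converges uniformly, so $m$ is continuous. The first displayed bound controls the terms before $f_j$, and the second controls those after it. Together they give (12).

If $0<\alpha<1$, then
$$|m(x)-m(y)|\le2(B+1)\sum_j\ell_{n_j}^\alpha\min(1,|x-y|/\ell_{n_j})\le C|x-y|^\alpha.$$
For the last step, split the sum according to whether $\ell_{n_j}\le|x-y|$, and bound each part by a geometric series. □

Inequality (12) is preserved by averaging against a probability density. For kernel type weights it gives, with $b_n=(e_j)_h(t)$,
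$$m_h(t+\delta_nz)=b_n+(f_j)_h(t+\delta_nz)+o(s_n)\tag{13}$$
for each fixed $t$ and $z$, as $j\to\infty$ with $n_j\le n\le8n_j$. The same holds for the moving averages that define $M_n$ for group means.

For $0\le\eta\le1$, write $T_\eta Q(x)=\int K(y)Q(x+\eta y)\,dy$.

**Lemma 5.4.** *Let $q$ be a polynomial of degree at most $k$, let $R\ge1$, and take $\ell_n=H_n$. There are functions $\varphi_n$ such that*
$$\sup|\varphi_n|\le Cs_n(H/\delta)^k,\qquad\|\varphi_n\|_{(n)}\le C/a_{n,k},$$
*and $(\varphi_n)_h(t+\delta z)=s_nq(z)$ for $|z|\le RH/\delta$. Here $C$ does not depend on $n$.*

PROOF. On polynomials of degree at most $k$, the map $\mathrm{Id}-T_\eta$ lowers the degree. So $T_\eta$ has the inverse $\sum_{l=0}^k(\mathrm{Id}-T_\eta)^l$, which is bounded uniformly in $\eta$. Take $\eta=h/H$ and solve $T_\eta Q_n(x)=s_nq(Hx/\delta)$. Since $H/\delta\ge1$, the coefficients of $Q_n$ are $O(s_n(H/\delta)^k)$.

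Let $\chi$ be a compactly supported Lipschitz function equal to one on $[-R-1,R+1]$. Put $\varphi_n(u)=(\chi Q_n)((u-t)/H)$. The stated identity holds by construction, and the bounds follow from $H^{-\alpha}s_n(H/\delta)^k\asymp1/a_{n,k}$. □

**Lemma 5.5.** *Let $q_n$ be polynomials of degree at most $k$. If $q_n(Z_1)+Z_2\xrightarrow{d}\mu*N(0,1)$, then $\mu$ is the law of $q(Z_1)$ for a polynomial $q$ of degree at most $k$.*

PROOF. Characteristic functions show that $q_n(Z_1)\xrightarrow{d}\mu$. If the coefficient vectors were unbounded, dividing by their norms and passing to a subsequence would give a nonzero polynomial that vanishes at $Z_1$ almost surely. So they are bounded, and a subsequence converges. □

PROOF OF THEOREM 4.2. *Sufficiency.* Let $\omega(\rho)=\sup_{|u-t|\le\rho}|m(u)-m(t)|$. We have
$$m_h(t+\delta z)-m(t)=\int K(y-\delta z/h)\{m(t+hy)-m(t)\}\,dy.\tag{14}$$
If $k=0$ or $h\le n^{-1/2}$, take $q_n=0$. The right side is at most $\omega((1+|z|)H)$ in absolute value, and $a_{n,k}=a_{n,0}$.

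Otherwise, define $q_n(z)$ by replacing $K(y-x)$ in (14), where $x=\delta z/h$, by $\sum_{l<k}(-x)^lK^{(l)}(y)/l!$. The remainder vanishes for $|y|>1+|x|$. Its $L^1$ norm is at most $|x|^k/k!$ times the total variation of the measure $K^{(k)}$. For smooth $K$ this is Taylor's formula, and the general case follows by mollification.

In both cases, for fixed $z$,
$$s_n^{-1}|m_h(t+\delta z)-m(t)-q_n(z)|\le C_z\,a_{n,k}H^{-\alpha}\,\omega((1+|z|)H).$$
Under (4) this tends to zero. Since $\Phi$ is bounded and Lipschitz, (3) and dominated convergence give (P$_k$).

*Necessity for $k\ge1$.* If $\alpha=1$, then $a_{n,k}\le\sqrt h$ and (4) always holds. Let $\alpha<1$ and suppose that (4) fails. Choose an infinite set of $n$ on which $a_{n,k}$ is bounded away from zero, and tends to infinity if $\alpha=0$. Arrange also that $H/\delta$ either tends to infinity or stays bounded on this set.

Take $\varphi_n$ from Lemma 5.4 with $q(z)=z^k$ and $R=1$. Construct $m$ by Lemma 5.3 with $f_{j,n}=\varphi_n$, and consider the Gaussian population with curve $m$. Let $G_n(z)=(\varphi_n)_h(t+\delta z)/s_n$, with $n=n_j$.

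If $H/\delta\to\infty$, then $G_n(Z_1)\to Z_1^k$. Otherwise the $G_n$ are uniformly bounded and equal $z^k$ on $[-1,1]$. A subsequence of $G_n(Z_1)$ then converges to a nondegenerate law with compact support. In either case call the limit $\mu$. By (13) and Corollary 3.2, $\{\widehat m_n(t)-b_n\}/s_n$ converges to $\mu*N(0,1)$ along this subsequence.

If (P$_k$) held, Lemma 5.5 would make $\mu$ the law of $q(Z_1)$ with $\deg q<k$. Such a law is either degenerate or has unbounded support. It also differs from the law of $Z_1^k$, because for large $x$
$$P(|q(Z_1)|>x^k)\le P(|Z_1|>2x)<P(|Z_1|^k>x^k).$$
So (P$_k$) fails.

*Necessity for $k=0$.* If $\alpha=0$, then $a_{n,1}\to\infty$. Hence (P$_1$) fails for some continuous $m$, and so does (P$_0$). If $\alpha>0$, take $m(u)=|u-t|^\alpha$. For fixed $|z|\ge1$,
$$m_h(t+\delta z)\ge\int_{yz>0}K(y)(\delta|z|+h|y|)^\alpha\,dy\ge cH^\alpha.$$
By Corollary 3.2, (P$_0$) forces $a_{n,0}\asymp H^\alpha/s_n\to0$.

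*The meaning of (P$_2$).* This property clearly implies asymptotic normality. Conversely, let $(\widehat m_n(t)-b_n)/c_n\xrightarrow{d}N(0,1)$. By (3), $\{m_h(t+\delta Z_1)+\sigma s_nZ_2-b_n\}/c_n$ has the same limit. Its characteristic function at $1$ has modulus at most $\exp\{-\sigma^2s_n^2/(2c_n^2)\}$, so $\limsup\sigma s_n/c_n\le1$. Thus (P$_2$) holds with
$$q_n(z)=b_n-m(t)+(c_n^2-\sigma^2s_n^2)_+^{1/2}\,z.\qquad\square$$

PROOF OF THEOREM 4.3. (a) Call $k\ge1$ admissible if $\limsup_n a_{n,k}=\infty$. If no $k$ is admissible there is nothing to prove. Otherwise, list the pairs $(k_j,q_j)$ in which $k_j$ is admissible and $q_j$ has rational coefficients and degree at most $k_j$. Let each pair occur infinitely often.

Choose $\mathcal N_j$ so that $a_{n,k_j}\to\infty$ along it. Take $f_{j,n}$ from Lemma 5.4 with $k=k_j$, $q=q_j$ and $R=j$. Lemma 5.3 applies with $B=0$. For $n=n_j$ and $|z|\le j$ we have $(f_j)_h(t+\delta z)=s_nq_j(z)$. By (13) and Corollary 3.2, the law of $q(Z_1)+Z_2$ is a subsequential limit for every listed $q$.

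The set of subsequential limits is weakly closed, so real coefficients are allowed too. Every probability law is the law of a measurable function of $Z_1$. That function is a limit in probability of polynomials, by truncation and the density of polynomials in Gaussian $L^2$. This proves the last claim of (a).

(b) Put $\nu=\int y^2K(y)\,dy>0$. Let $\psi$ be Lipschitz with period $8$, and equal to $x^3+x^2-\frac32\nu x$ on $[-2,2]$. For $|x|\le1$ and $0\le\eta\le1$,
$$T_\eta\psi(x)=x^3+x^2+3\nu(\eta^2-\tfrac12)x+\nu\eta^2.\tag{15}$$
Apply Lemma 5.3 with $\ell_n=H_n$, $B=0$ and
$$f_{j,n}(u)=c_n\psi(u/H_n),\qquad c_n=H_n^\alpha/\log n.$$
The resulting $m\in C^\alpha$ does not depend on $t$.

Let $y_j\in[-4,4)$ be congruent to $t/H_{n_j}$ modulo $8$. For $0<\zeta<4$, the indicator of $\{|y_j|<\zeta\}$ is periodic in $t$, with period tending to zero. It therefore converges weakly in $L^2(0,1)$ to $\zeta/4$. So the set of $t$ on which it vanishes for all $j\ge j_0$ is null, for each $j_0$. It follows that $\liminf|y_j|=0$ for almost every $t$. Fix such a $t$ and a subsequence along which $y_j\to0$.

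For $n_j\le n\le8n_j$, put $\eta=h_n/H_{n_j}$, $\theta=\delta_n/H_{n_j}$ and $\kappa_n=c_{n_j}\theta^2$. Then
$$(f_j)_h(t+\delta_nz)=\kappa_n\theta^{-2}\,T_\eta\psi(y_j+\theta z),\qquad \kappa_n/s_n\asymp a_{n,2}/\log n\to\infty.\tag{16}$$
The divergence holds because $a_{n,2}$ is a positive power of $n$ in the stated range of $\gamma$.

Suppose first that $\gamma\ge1/2$, and take $n=n_j$. Then $\theta=\sqrt{t(1-t)}$, and $\eta$ has a limit $\eta_0\in\{0,1\}$. By (3), (13) and (16),
$$\{\widehat m_n(t)-b_n\}/\kappa_n\xrightarrow{d}\theta^{-2}\,T_{\eta_0}\psi(\theta Z_1).$$
This limit is bounded, and it is nondegenerate by (15).

Suppose next that $\gamma<1/2$. Then $\theta\to0$ and $n\theta\to\infty$. As $n$ runs from $n_j$ to $8n_j$, $\eta$ decreases from $1$ to $8^{-\gamma}<1/2$ in steps of size $O(1/n_j)$. By (15), $(T_\eta\psi)'(y_j)$ changes sign in this range when $j$ is large. Choose $n$ at which this derivative is $O(1/n)$. For fixed $z$,
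$$\theta^{-2}\{T_\eta\psi(y_j+\theta z)-T_\eta\psi(y_j)\}=O\Big(\frac1{n\theta}\Big)+(1+3y_j)z^2+\theta z^3\to z^2.$$
By (3), (13) and (16), suitably centred versions of $\widehat m_n(t)/\kappa_n$ converge to $Z_1^2$ along these $n$.

In both cases there is a nondegenerate, non-normal subsequential limit. The convergence of types theorem rules out asymptotic normality. □

PROOF OF THEOREM 4.4. Let $u_n$ be the largest $t_i$ in the block. Then
$$M_n(t+x)=\frac1h\int_{u_n+x-h}^{u_n+x}m,\qquad M_n'(t+x)=\frac{m(u_n+x)-m(u_n+x-h)}h.$$
For $m\in C^\alpha$ and small $x$, it follows that
$$|M_n(t+x)-M_n(t)|\le C|x|^\alpha,\qquad|M_n(t+x)-M_n(t)-xM_n'(t)|\le C|x|^{1+\alpha}/h.$$
Put $x=\delta z$ with $z$ fixed, divide by $s_n$ and square. The two bounds become $O(n^{1-\alpha}/g_n)$ and $O(g_nn^{-\alpha})$. Use the smaller one for each $n$. Under (5), $M_n(t+\delta Z_1)$ is then an affine function of $Z_1$ up to $o_P(s_n)$. Theorem 3.1(i) gives asymptotic normality.

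Suppose that (5) fails. Choose an infinite set of $n$ on which the minimum in (5) is bounded away from zero and $\zeta_n=h/\delta$ has a limit in $[0,\infty]$. If $\alpha=0$, that minimum tends to infinity automatically. Take $\psi(x)=(1-|x|)_+$, $\ell_n=\delta_n$ and
$$f_{j,n}(u)=s_n\max(1,\zeta_n)\,\psi\big((u-u_n)/\delta_n\big).$$
Then $\|f_{j,n}\|_{(n)}^2$ is of the order of the reciprocal of the minimum in (5). So Lemma 5.3 gives a curve $m\in C^\alpha$. By (12), for $n=n_j$ and suitable $b_n$,
$$\frac{M_n(t+\delta z)-b_n}{s_n}=\max(1,\zeta_n^{-1})\int_{z-\zeta_n}^z\psi+o(1).$$
The right side converges to a bounded continuous function $G(z)$, with $G(-1)=0<G(0)$. In the Gaussian population with curve $m$, Corollary 3.2 gives the subsequential limit $G(Z_1)+Z_2$.

By Cramér's theorem, a sum of two independent nondegenerate variables is normal only if both are normal. Since $G(Z_1)$ is bounded and nondegenerate, this limit is not normal. Convergence of types completes the proof. □

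## References

BHATTACHARYA, P.K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.*, **2**, 1034-1039.

BUGNI, F.A., CANAY, I.A. and KIM, D. (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

CHAUDHURI, P. and MARRON, J.S. (2000). Scale space view of curve estimation. *Ann. Statist.*, **28**, 408-428.

DOEBLIN, W. (1940). Sur l'ensemble de puissances d'une loi de probabilité. *Studia Math.*, **9**, 71-96.

GRIBKOVA, N. and ZITIKIS, R. (2019). Weighted allocations, their concomitant-based estimators, and asymptotics. *Ann. Inst. Statist. Math.*, **71**, 811-835. arXiv:1710.03305.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293-325.

MAHALANOBIS, P.C. (1960). A method of fractile graphical analysis. *Econometrica*, **28**, 325-351.

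REISS, R.-D. (1989). *Approximate Distributions of Order Statistics*. Springer, New York.

SEN, B. (2005). Estimation and comparison of fractile graphs using kernel smoothing techniques. *Sankhyā*, **67**, 305-334.

SEN, B. and CHAUDHURI, P. (2012). On fractile transformation of covariates in regression. *J. Amer. Statist. Assoc.*, **107**, 349-361.

SETHURAMAN, J. (1961). Some limit distributions connected with fractile graphical analysis. *Sankhyā Ser. A*, **23**, 79-90.

SMIRNOV, N.V. (1952). Limit distributions for the terms of a variational series. *Amer. Math. Soc. Transl.*, No. 67.

STUTE, W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *Ann. Statist.*, **12**, 917-926.

YANG, S.S. (1981). Linear combination of concomitants of order statistics with application to testing and estimation. *Ann. Inst. Statist. Math.*, **33**, 463-470.
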